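# The Efficiency of the Sinc Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the smallest attainable mean integrated squared error, up to $o(1/n)$, for band-limited densities, densities whose characteristic function decreases faster than exponentially, and normal mixtures. In these models the sinc estimator is locally minimax among kernel estimators, but it is efficient at no density. It loses $J(f)/n$ to the best estimator, where $J(f)$ is a fractional Fisher information. For band-limited densities the loss is of first order, and it can be a factor of four. The bound is attained by a sinc kernel with a data-based amplitude and phase. For normal mixtures with polynomial tails it is also attained, without tuning, by the nonparametric maximum likelihood estimator.

*Key words*: Sinc kernel, Mean integrated squared error, Local minimax risk, Second-order efficiency, Outer function, Fractional Fisher information, Nonparametric maximum likelihood

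**Contents**

1. Introduction
2. The MISE of the sinc estimator with a start
3. Selection of the start
4. The local minimax risk
5. Comparison with the sinc estimator (examples)
6. Inequalities for the maximum likelihood estimator
7. The MISE of the maximum likelihood estimator

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ with characteristic function $\varphi$. The sinc estimator with bandwidth $1/T$ is
$$f_n(x;T)=\frac1n\sum_{j=1}^n\frac{\sin T(x-X_j)}{\pi(x-X_j)} .$$
Glad, Hjort and Ushakov (2007) argue that it should be preferred to both conventional and superkernel estimators. Its advantage is greatest for very smooth densities, where its mean integrated squared error (MISE) is of order $1/n$ or nearly so. We ask whether anything better exists for such densities.

We consider three models $\mathcal F$, each with its own cut-off $T_n$.

- **(B)** Densities with $\varphi(t)=0$ for $|t|\ge T$. Here $T_n=T$.
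- **(E)** Densities with $|\varphi(t)|\le Ae^{-\beta|t|^\alpha}$, where $A>1$, $\beta>0$, $\alpha>1$. Here $T_n=(\ln n/(2\beta))^{1/\alpha}$.
- **(N)** Mixtures $f=\phi*G$, where $\phi$ is the standard normal density and $G$ is any distribution. Here $T_n=\sqrt{\ln n}$.

In each model
$$\sup_{f\in\mathcal F}\ n\int_{|t|>T_n}|\varphi(t)|^2dt\to0. \tag{1.1}$$
With $R(f)=\int f^2$, the formula of Davis (1977) therefore gives, uniformly over $\mathcal F$,
$$n\,\mathrm{MISE}(f_n(\cdot;T_n))=T_n/\pi-R(f)+o(1). \tag{1.2}$$

Earlier results suggest that nothing better is possible. Ibragimov and Khas'minskii (1982) showed that the minimax risk in (B) is asymptotic to $T/(\pi n)$. Golubev and Levit (1996) obtained first-order efficiency for densities analytic in a strip. Ibragimov (2001) and Kim (2014) showed that the sinc estimator has the minimax order in (N).

We show that (1.2) can be improved at every density, and determine by how much. Put
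$$J(f)=\frac1{4\pi^2}\iint\frac{(f(x)-f(y))(\ln f(x)-\ln f(y))}{(x-y)^2}\,dx\,dy\ \in(0,\infty].$$
Up to a constant, this is a fractional Fisher information known from kinetic theory (see Salem, 2019). In all three models the local minimax value of $n\,\mathrm{MISE}$ at $f$ is
$$T_n/\pi-R(f)-J(f)+o(1), \tag{1.3}$$
while no kernel estimator improves on (1.2). The deficiency $J(f)$ depends neither on the model nor on the cut-off.

The estimator that attains (1.3) multiplies a pilot guess by a correction, as in Hjort and Glad (1995). The guess enters through its outer factor, so it changes the phase of the kernel as well as its amplitude. The underlying reproducing kernel is classical in prediction theory (de Branges, 1968; Dym and McKean, 1976).

In (N) a natural competitor is the maximum likelihood estimator of Kiefer and Wolfowitz (1956). Its Hellinger rates have been studied by Zhang (2009), Zhang and Volgushev (2026) and Wang and Li (2026), among others, and its local behaviour in arXiv:2612.29396. We prove that its MISE has exactly the expansion (1.3) when $G$ has polynomial tails. We do not treat this estimator for lighter tails, nor model (E) for $\alpha\le1$.

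Section 2 gives an exact formula for the MISE of the modified estimator, and Section 3 makes it data-based. The main theorem is proved in Section 4 and illustrated in Section 5. Sections 6 and 7 concern maximum likelihood. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

## 2. The MISE of the sinc estimator with a start

Let $\|\cdot\|$ be the $L_2$ norm. Let $B_S$ be the space of real $L_2$ functions with spectrum in $[-S,S]$, and let $u_{[S]}$ be the orthogonal projection of $u$ on $B_S$. Put
$$\Lambda u(x)=\frac1\pi\,\mathrm{v.p.}\!\int\frac{u(x)-u(y)}{(x-y)^2}dy .$$
Then $\Lambda e^{itx}=|t|e^{itx}$ and $\sup|\Lambda u|\le C(\sup|u|+\sup|u''|)$.

We call $\rho$ a *start of type* $b$ if $\rho=\epsilon+r$ with $\epsilon>0$, $r\in B_b$ and $\inf\rho>0$. The function $\psi=\ln(\rho/\epsilon)$ and its derivatives are in $L_2$, so $\psi$ has an integrable Fourier transform. Let $\psi_+$ be the part of $\psi$ with positive frequencies, and put $g=\sqrt\epsilon\,e^{\psi_+}$.

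Then $|g|^2=\rho$, and both $g$ and $1/g$ are bounded with spectrum in $[0,\infty)$. Since $g=\rho/\bar g$, the spectrum of $g$ lies in $[0,b]$. The phase $\vartheta=\operatorname{Im}\psi_+$ of $g$ satisfies $\vartheta'=\frac12\Lambda\ln\rho$. For $S\ge b$ define
$$k_S(x,y)=\frac{\operatorname{Im}[e^{iS(x-y)}\overline{g(x)}g(y)]}{\pi(x-y)}
=\sqrt{\rho(x)\rho(y)}\,\frac{\sin[S(x-y)-\vartheta(x)+\vartheta(y)]}{\pi(x-y)} . \tag{2.1}$$
In particular,
$$k_S(x,x)=\rho(x)(S-\vartheta'(x))/\pi. \tag{2.2}$$

**Lemma 2.1.** *The function $k_S$ is the reproducing kernel of $B_S$ for the inner product $\langle u,v\rangle_\rho=\int uv/\rho$.*

**Proof.** As a function of $y$, the numerator in (2.1) is bounded, has spectrum in $[-S,S]$ and vanishes at $x$. Hence $k_S(x,\cdot)\in B_S$ by the Paley–Wiener theorem. If $u\in B_S$, then $e^{-iSy}u(y)/\overline{g(y)}$ has spectrum in $(-\infty,0]$, so the Hilbert transform multiplies it by $i$. Therefore $\langle k_S(x,\cdot),u\rangle_\rho=\operatorname{Im}[iu(x)]=u(x)$. ∎

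The *sinc estimator with start* $\rho$ is
$$f_n(x;S,\rho)=\frac1n\sum_{j=1}^n\frac{k_S(x,X_j)}{\rho(X_j)} .$$
For $\rho\equiv1$ it is the usual one. Its mean is $\Pi_Sf$, the projection of $f$ on $B_S$ with respect to $\langle\cdot,\cdot\rangle_\rho$. Put
$$\gamma_\rho=\frac1{2\pi}\Big(\Lambda\ln\rho+\frac{\Lambda\rho}{\rho}\Big),\qquad\Gamma(f,\rho)=\int f\gamma_\rho .$$

**Theorem 2.1.** *For every square integrable density $f$, the integrated squared bias $\mathrm B$ and the integrated variance $\mathrm V$ of $f_n(\cdot;S,\rho)$ satisfy*
$$\mathrm B\le\frac{\sup\rho}{\inf\rho}\|f-f_{[S]}\|^2,\qquad n\mathrm V=\frac S\pi-\|\Pi_Sf\|^2-\Gamma(f,\rho). \tag{2.3}$$
*If $f\in B_S$, the estimator is unbiased and $n\,\mathrm{MISE}=S/\pi-R(f)-\Gamma(f,\rho)$.*

**Proof.** The bias bound is the minimizing property of $\Pi_S$. For the variance, fix $y$ and put $a(x)=e^{iS(x-y)}\overline{g(x)}/\overline{g(y)}$. Since $2(\operatorname{Im}a)^2=|a|^2-\operatorname{Re}a^2$ vanishes at $y$,
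$$\int\frac{k_S(x,y)^2}{\rho(y)^2}dx=\frac1{2\pi}\big[\operatorname{Re}\Lambda(a^2)(y)-\Lambda(|a|^2)(y)\big].$$
The spectrum of $a^2$ lies in $[0,\infty)$, so $\Lambda(a^2)=-i(a^2)'$. The real part of this at $y$ is $2S-2\vartheta'(y)$. Also $\Lambda(|a|^2)(y)=\Lambda\rho(y)/\rho(y)$. The integral thus equals $S/\pi-\gamma_\rho(y)$, and (2.3) follows on integrating against $f(y)$. ∎

The definition of $\Gamma$ makes sense whenever $\rho$, $1/\rho$ and $\rho''$ are bounded.

**Lemma 2.2.** *We have $\Gamma(f,\rho)\le J(f)$. If $f\in\mathcal F$, then $\Gamma(f,f+\epsilon)\uparrow J(f)$ as $\epsilon\downarrow0$.*

**Proof.** Put $s=\ln(\rho(x)/\rho(y))$. Symmetrizing in $x$ and $y$, we get
$$\Gamma(f,\rho)=\lim_{\eta\to0}\frac1{4\pi^2}\iint_{|x-y|>\eta}\frac{f(y)(1-s-e^{s})+f(x)(1+s-e^{-s})}{(x-y)^2}dx\,dy .$$
The numerator is concave in $s$ and vanishes at $s=0$. Its maximum is attained at $s=\ln(f(x)/f(y))$ and equals the numerator in $J(f)$. For $\rho=f+\epsilon$, the value $s$ moves monotonically from $0$ to this point as $\epsilon$ decreases. Monotone convergence completes the proof. ∎

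The functionals $R$ and $J$ are convex and translation invariant, so neither increases when $f$ is convolved with a density. Both are multiplied by $\lambda$ when $f(x)$ is replaced by $\lambda f(\lambda x)$. Also $J(f+\epsilon)\le J(f)$.

## 3. Selection of the start

The gain $\Gamma(f,\rho)$ is linear in $f$, so it can be estimated by a sample mean and maximized over $\rho$. This is a nonlocal analogue of score matching (Hyvärinen, 2005).

Each model is closed under convolution with densities, so its band-limited members are dense in it in $L_1$. Take a countable dense set of them. List the constant $1$, and all sums of such a member and a positive rational, as $\rho_1=1,\rho_2,\dots$.

On $\mathcal F$, convergence in $L_1$ implies uniform convergence of all derivatives, because the characteristic functions are dominated. Lemma 2.2 therefore gives
$$\sup_i\Gamma(f,\rho_i)=J(f),\qquad f\in\mathcal F. \tag{3.1}$$

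Let $m=\lfloor\sqrt n\rfloor$. Choose $\hat\imath\le\nu_n$ to maximize $\sum_{j\le m}\gamma_{\rho_i}(X_j)$. Let $f_n^*$ be the sinc estimator with cut-off $T_n$ and start $\rho_{\hat\imath}$, computed from the other $n-m$ observations. Here $\nu_n\to\infty$ so slowly that:

- the first $\nu_n$ starts are of type $T_n$;
- $\nu_n\max_{i\le\nu_n}\sup|\gamma_{\rho_i}|=o(\sqrt m)$;
- the quantity in (1.1), multiplied by $\max_{i\le\nu_n}(\sup\rho_i/\inf\rho_i)$, tends to zero.

**Theorem 3.1.** *Uniformly over $f\in\mathcal F$,*
$$n\,\mathrm{MISE}(f_n^*)\le T_n/\pi-R(f)-\max_{i\le\nu_n}\Gamma(f,\rho_i)+o(1).$$

**Proof.** Apply Theorem 2.1 conditionally on the first $m$ observations. The squared bias is $o(1/n)$, and consequently $\|\Pi_{T_n}f\|^2=R(f)+o(1)$. Each selection criterion, divided by $m$, has mean $\Gamma(f,\rho_i)$ and standard deviation at most $\sup|\gamma_{\rho_i}|/\sqrt m$. Hence
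$$\mathrm E\,\Gamma(f,\rho_{\hat\imath})\ge\max_{i\le\nu_n}\Gamma(f,\rho_i)-o(1).$$
Replacing $n-m$ by $n$ changes the bound by $o(1)$. ∎

Since $\Gamma(f,1)=0$, the estimator $f_n^*$ never loses more than $o(1/n)$ to the sinc estimator.

## 4. The local minimax risk

We need three auxiliary constructions.

**Lemma 4.1.** *Let $N\ge2$.*

*(a) There is $w_N\in B_1$ with $w_N(x)\asymp(1+|x|)^{-N}$ and $|w_N^{(j)}|\le C2^jw_N$ for all $j$.*

*(b) Let $T=\sqrt{\ln n}$ and $1/T\le\delta\le1$. If $u\in B_{T-\delta}$ and $|u(x)|\le(1+|x|)^{-N}$, then $u=\phi*\mu$, where*
$$|\mu(\theta)|\le T^C\sqrt n\,e^{-T\delta/2}(1+|\theta|)^{-N}.$$

**Proof.** (a) Convolve $(1+|x|)^{-N}$ with a nonzero, nonnegative Schwartz function $\kappa\in B_1$. Integration by parts in the Fourier integral gives $\int(1+|x|)^N|\kappa^{(j)}|\le C(1+j)^{C}$, which proves the claim.

(b) Take $\mu=\kappa*u$, where $\kappa$ has Fourier transform $e^{t^2/2}\chi(t)$. Here $\chi$ is smooth, equals $1$ for $|t|\le T-\delta$, vanishes for $|t|\ge T-\delta/2$, and has $j$th derivative $O(\delta^{-j})$. Then $\int(1+|x|)^N|\kappa|\le T^Ce^{(T-\delta/2)^2/2}$. ∎

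The third construction is an averaged kernel. Fix a smooth probability density $\omega$ supported in $(0,1)$, with characteristic function $\tilde\omega$. With $z=x-y$, put
$$\bar k_{S,\delta}(x,y)=\int k_{S+\delta s}(x,y)\omega(s)ds=\sqrt{\rho(x)\rho(y)}\,\frac{\operatorname{Im}[e^{i(Sz-\vartheta(x)+\vartheta(y))}\tilde\omega(\delta z)]}{\pi z}. \tag{4.1}$$
This kernel reproduces $B_S$, belongs to $B_{S+\delta}$, and decreases faster than any power of $\delta|z|$. By Jensen's inequality and Lemma 2.1, the squared $\rho$-norm of $\bar k_{S,\delta}(x,\cdot)$ is at most $\bar k_{S,\delta}(x,x)$.

For $f\in\mathcal F$ let $U_\eta=\{\tilde f\in\mathcal F:\int|\tilde f-f|\le\eta\}$, and put
$$r_n(\eta)=\inf\ \sup_{U_\eta}\ n\,\mathrm{MISE}-T_n/\pi ,$$
where the infimum is over all estimators. Let $r_n^K(\eta)$ be the same quantity for kernel estimators. The kernel may be any nonrandom square integrable function, and may depend on $n$. We write $\operatorname{Lim}$ for the common value of $\lim_{\eta\to0}\liminf_n$ and $\lim_{\eta\to0}\limsup_n$.

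**Theorem 4.1.** *Let $f\in\mathcal F$. In models (E) and (N), assume that $\int|x|^af(x)dx<\infty$ for some $a>0$. Then*
$$\operatorname{Lim}r_n(\eta)=-R(f)-J(f),\qquad\operatorname{Lim}r_n^K(\eta)=-R(f).$$
*The first value is attained by $f_n^*$, and the second by the sinc estimator.*

**Proof.** The functionals $R$ and $\Gamma(\cdot,\rho_i)$ are $L_1$-continuous on $\mathcal F$. The upper bounds therefore follow from Theorem 3.1, (3.1) and (1.2). We prove the lower bounds, writing $\ell=\ln n$.

*Step 1. Admissible perturbations.* Convolve $f$ with the density proportional to $w_2(bx)$, with $b$ large. In model (B), also dilate the result slightly. This moves $f$ by less than $\eta/2$, does not increase $R$ or $J$, and preserves the existence of a moment.

We may thus assume that $f\ge c(1+|x|)^{-2}$ and $f\in B_b$, where $b<T_n-2\delta$ for large $n$ and all small fixed $\delta>0$. In (E) we then have $\sup_t|\varphi(t)|e^{\beta|t|^\alpha}<A$. In (N) the mixing distribution has a density of at least $c(1+|\theta|)^{-2}$.

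Suppose that
$$u\in B_{T_n-\delta},\qquad|u(y)|\le\ell^Cn^{-1/2}(1+|y|)^{-4}. \tag{4.2}$$
For large $n$, the function $f+u-f\int u$ is a density whose ratio to $f$ is within $n^{-1/3}$ of $1$. It also belongs to $\mathcal F$:

- In (B) this is clear.
- In (E) it follows from $\ell^Cn^{-1/2}=o(e^{-\beta(T_n-\delta)^\alpha})$, which holds because $\alpha>1$.
- In (N) it follows from Lemma 4.1(b).

Hence it belongs to $U_\eta$.

*Step 2. Kernel estimators.* Let $u$ be the function $\bar k_{T_n-2\delta,\delta}(0,\cdot)$ for $\rho\equiv1$. Its Fourier transform is $1$ for $|t|\le T_n-2\delta$. By Step 1, the densities $f\pm\tau(u-f)$ with $\tau=\ell^2n^{-1/2}$ lie in $U_\eta$. On that frequency range, the average of their squared Fourier moduli is
$$s=|\varphi|^2+\tau^2|1-\varphi|^2\ge\tau^2/4 .$$
Let the kernel have Fourier transform $\psi$. By the formula of Watson and Leadbetter (1963), the average of the two values of $n\,\mathrm{MISE}$ is at least
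$$\frac1{2\pi}\int_{|t|\le T_n-2\delta}\big[ns|1-\psi|^2+(1-s)|\psi|^2\big]dt\ \ge\ \frac1{2\pi}\int_{|t|\le T_n-2\delta}(1-s)\frac{ns}{1+ns}\,dt .$$
The right-hand side is $(T_n-2\delta)/\pi-R(f)+o(1)$. Now let $\delta\to0$.

*Step 3. Arbitrary estimators.* Let $M$ be a power of $\ell$ such that $T_n\mathrm P(|X_1|>M)\to0$. Take $\rho=f+1/n$ and $\bar k=\bar k_{T_n-2\delta,\delta}$.

We have $|\ln\rho|\le C\ln(2+|x|)$ and $|(\ln\rho)''|\le C(1+|x|)^4$, so $|\vartheta'|\le C(1+|x|)^4$. By (4.1) and Bernstein's inequality,
$$|\bar k(x,y)|\le\ell^C(1+|y|)^{-4},\qquad|\partial_y\bar k(x,y)|\le\ell^C\qquad(|x|\le M). \tag{4.3}$$
Moreover $\int\bar k(x,y)dy=\rho(x)$. To see this, apply the reproducing property to $\rho(y)\sin(t(y-x))/(t(y-x))$ and let $t\to0$.

Put $u_x=\bar k(x,\cdot)-\rho(x)f$ and $\sigma(x)=\bar k(x,x)-f(x)^2$. Since $1/f-1/\rho\le1/(nf^2)$,
$$\int\frac{u_x^2}f=\int\frac{\bar k(x,\cdot)^2}f-\rho(x)^2\le\sigma(x)+\frac{\ell^C}n .$$

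Divide $[-M,M]$ into at most $\ell^C$ intervals, with midpoints $x_i$. By (4.3) this can be done so that $u_{x_i}(x)$ and $\sigma(x_i)$ are within $1/(M\ell)$ of $\sigma(x)$ on the $i$th interval.

Let $f_{\mathbf a}=f+\sum a_iu_{x_i}$. The $a_i$ are independent, with density $\tau^{-1}\cos^2(\pi a/2\tau)$ on $[-\tau,\tau]$, where now $\tau=\sqrt{M\ell/n}$. By Step 1, every $f_{\mathbf a}$ lies in $U_\eta$.

For $x$ in the $i$th interval, apply the van Trees inequality (Gill and Levit, 1995) to $a_i$, conditionally on the other coefficients. It shows that $n$ times the Bayes risk for $f_{\mathbf a}(x)$ is at least
$$\frac{u_{x_i}(x)^2}{\sup_{\mathbf a}\int u_{x_i}^2/f_{\mathbf a}+\pi^2/(M\ell)}\ \ge\ \sigma(x)-\frac C{M\ell}.$$
Integrating over $x$ and using (2.2), we obtain
$$r_n(\eta)\ge-\frac{2\delta}\pi-R(f)-\frac1{2\pi}\int_{-M}^M\rho\,\Lambda\ln\rho-o(1).$$

It remains to bound the last integral. We have
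$$\rho(x)\Lambda\ln\rho(x)-\Lambda\rho(x)=\frac1\pi\int\frac{\rho(x)\ln(\rho(x)/\rho(y))-\rho(x)+\rho(y)}{(x-y)^2}dy. \tag{4.4}$$
The integrand is nonnegative. By symmetrization, the integral of (4.4) over the line equals $2\pi J(\rho)\le2\pi J(f)$. Also $\int_{-M}^M\Lambda\rho\to0$, since $\Lambda\rho=\Lambda f$ is the derivative of the Hilbert transform of $f$, which vanishes at infinity. Letting $\delta\to0$ finishes the proof. ∎

## 5. Comparison with the sinc estimator (examples)

*5.1. Band-limited densities.* In (B), the asymptotic efficiency of the sinc estimator at $f$ is
$$1-\frac{J(f)}{T/\pi-R(f)}<1 .$$
Consider the Fejér density $f(x)=(1-\cos Tx)/(\pi Tx^2)$, for which $R(f)=T/(3\pi)$. The Poisson extension of $\ln f$ to the upper half-plane is $\ln|f(z)|-T\operatorname{Im}z$. Hence $\Lambda\ln f=T$ away from the zeros of $f$, and (4.4) with $\rho=f$ gives $J(f)=T/(2\pi)$.

The sinc estimator thus has $n\,\mathrm{MISE}=2T/(3\pi)$, while the efficient value is $T/(6\pi)$. It needs four times as many observations.

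*5.2. Light tails.* If $f(x)\le Ce^{-c|x|}$, the integral defining $J(f)$ diverges as $|y|\to\infty$. This applies, for example, to a normal density in (N). By Theorem 3.1, $n$ times the gain of $f_n^*$ over $f_n(\cdot;T_n)$ then tends to infinity.

*5.3. The whole model.* The deficiency is not visible in the global minimax risk.

**Corollary.** *In each model the minimax MISE is $(T_n/\pi+o(1))/n$. In particular, for normal mixtures it is $(\sqrt{\ln n}/\pi+o(1))/n$.*

**Proof.** The upper bound is (1.2). Since a variance is nonnegative, Theorem 2.1 and Lemma 2.2 give $R(f)+J(f)\le b/\pi$ for every density $f\in B_b$. Each model contains such densities, with a finite moment, for arbitrarily small $b$. Apply Theorem 4.1. ∎

## 6. Inequalities for the maximum likelihood estimator

From now on we work in (N), with $T=\sqrt{\ln n}$ and $n$ large. Let $\hat f=\phi*\hat G$ maximize the likelihood, and put $\Delta=\hat f-f$. Let $P$ and $P_n$ be the true and empirical distributions, and put $\xi=P_n-P$.

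The optimality condition (Lindsay, 1995) states that
$$D(\theta)=\int\frac{\phi(x-\theta)}{\hat f(x)}dP_n(x)\le1,$$
with equality on the support of $\hat G$. In particular $\hat f(X_j)\ge\phi(0)/n$. Define
$$\mathcal L(u)=\int\frac u{\hat f}\,dP_n-\int u\,dx .$$
Then $\mathcal L(\phi*\mu)=\int(D-1)d\mu$ for every finite signed measure $\mu$.

We localize with the weight $w(\theta)=w_N((\theta-x_0)/L)$, where $L\ge1$. The function $v=\phi*w$ satisfies $v\asymp w$ and $|v^{(j)}|\le C(2/L)^jv$. Put
$$Qu=\sum_{j\ge0}v^{(j)}u^{(j)}/j! .$$
Then $\phi*(w\mu)=Q(\phi*\mu)$. Indeed, for $w=e^{is\theta}$ both sides equal $e^{isx-s^2/2}(\phi*\mu)(x+is)$, and our weight is a superposition of these with $|s|\le1/L$. It follows that
$$\mathcal L(Q\Delta)=\int(1-D)\,w\,dG\ \ge0. \tag{6.1}$$

We use two standard facts about a mixture $q=\phi*H$. Fourier inversion gives $|q^{(j)}|\le\sqrt{j!}$. Also, the posterior mean of $e^{(\theta-x)^2/2}$ equals $\phi(0)/q(x)$, whence
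$$\int|\theta-x|^j\phi(x-\theta)dH(\theta)+|q^{(j)}(x)|\le C_j\,q(x)\ln^{j/2}(e/q(x)). \tag{6.2}$$

Let $\Omega$ be the event that, for all intervals $I$,
$$|\xi(I)|\le C\big(T\sqrt{P(I)/n}+T^2/n\big).$$
For a suitable $C$ it has probability at least $1-n^{-4}$. This follows from Bernstein's exponential inequality, applied to the intervals between quantiles of order $j/n$.

The next lemma is only a preliminary bound, and its exponents are unimportant. Localization by a smooth cut-off on a polylogarithmic scale is also used in arXiv:2612.29396.

**Lemma 6.1.** *For every $G$, on $\Omega$,*
$$\Delta^2\le CT^{31}(f+\hat f)/n\quad\text{everywhere},\qquad\int\frac{1-D(\theta)}{(1+|\theta|)^2}dG(\theta)\le\frac{CT^{26}}n .$$

**Proof.** Take $N=2$ and $L=T^{10}$, and put $F=Q\Delta=\phi*(w\hat G)-\phi*(wG)$. We have
$$|w(\theta)-w(x)|\le CL^{-1}w(x)(1+|\theta-x|)^3 .$$
So (6.2) gives, for every mixture $q=\phi*H$,
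$$|\phi*(wH)-vq|\le v\,(q+1/n)/10. \tag{6.3}$$
In particular $\phi*(w\hat G)\le2v\hat f$ at the observations.

Divide the line into cells $I$ of length $1/T$. By (6.2), $q+1/n$ varies by a bounded factor on each cell. Let $v_I$, $m_I$, $a_I$ be the suprema on $I$ of $v$, $f+\hat f$, $|\Delta|$. Then $a_I\le m_I$, and $v\ge v_I/2$ on $I$. We claim that
$$\mathcal L(F1_I)\le v_I\big(CT^{15}/n-cT^{-5}a_I^2/m_I\big). \tag{6.4}$$

*Case 1: $m_I\le T^4/n$.* Then $P_n(I)\le CT^4/n$. By (6.3), $\mathcal L(F1_I)\le Cv_IT^4/n$, which implies (6.4).

*Case 2: $m_I>T^4/n$, and $\hat f\le f/10$ on $I$.* Then $f\ge cm_I$ on $I$, and $P_n(I)\ge P(I)/2$. By (6.3), $F/\hat f\le2v-8v\le-3v_I$ at the observations in $I$, and $-F\le1.2v_If$. Hence
$$\mathcal L(F1_I)\le-0.3v_IP(I)\le-cv_Im_I/T .$$

*Case 3: the remaining cells.* Here $\hat f\asymp m_I$ on $I$. The Taylor polynomial of $\Delta$ of degree $\lceil T^2\rceil$, at the centre of $I$, has error at most $n^{-2}$ on the disc of radius $1$. Apply Markov's polynomial inequality to the polynomial and Cauchy's estimate to the error. With $a=a_I+n^{-2}$, this gives $|\Delta^{(j)}|\le j!(CT^5)^ja$ on $I$.

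Consequently, on $I$,
$$|F-v\Delta|\le Cv_IaT^{-5},\qquad|F'|\le Cv_IaT^5,\qquad\int_I\Delta^2\ge cT^{-5}a_I^2-n^{-4}.$$
The supremum and the total variation of $F/\hat f$ on $I$ are at most $Cv_IaT^4/m_I$. On subintervals of $I$ we have $|\xi|\le CT\sqrt{m_I/n}$. Therefore
$$\mathcal L(F1_I)=-\int_I\frac{F\Delta}{\hat f}+\int_I\frac F{\hat f}d\xi
\le v_I\Big(-\frac{ca_I^2}{T^5m_I}+\frac{Ca^2}{T^6m_I}+\frac{CT^5a}{\sqrt{nm_I}}+\frac Cn\Big).$$
This implies (6.4) by the inequality between the geometric and arithmetic means.

Now sum (6.4) over the cells. By (6.1) and $\sum v_I\le CT^{11}$,
$$\int(1-D)w\,dG+cT^{-5}\sum_Iv_Ia_I^2/m_I\le CT^{26}/n .$$
Taking $x_0=0$ gives the second assertion. Keeping only the cell containing an arbitrary $x_0$ gives $\Delta^2\le CT^{31}(f+\hat f+1/n)/n$. Where $f+\hat f\le1/n$, use $|\Delta|\le f+\hat f$ instead. ∎

## 7. The MISE of the maximum likelihood estimator

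We assume that, for some positive constants $c_0,C_0,a$ and some $p>1$,
$$dG(\theta)\ge c_0(1+|\theta|)^{-p}d\theta,\qquad\int|\theta|^adG(\theta)\le C_0. \tag{7.1}$$
For example, $G$ may be any distribution with a finite moment that contains a Cauchy or Student component, however small. Atoms are allowed.

**Theorem 7.1.** *Under (7.1), $J(f)<\infty$ and*
$$n\,\mathrm{MISE}(\hat f)=\frac{\sqrt{\ln n}}\pi-R(f)-J(f)+o(1), \tag{7.2}$$
$$n\,\mathrm E\|\hat f-f_n(\cdot;\sqrt{\ln n})\|^2=J(f)+o(1). \tag{7.3}$$
*Both expansions are uniform over all $G$ satisfying (7.1) with given constants.*

The mixtures used for the lower bound in Section 4 satisfy (7.1) with constants independent of $n$. So (7.2) is the best possible expansion over these classes too.

The proof shows that $\hat f$ behaves like a sinc estimator whose start is $f$ itself. Put
$$\lambda=\ln T,\qquad\delta=\lambda^2/T,\qquad\epsilon=e^{-\lambda^2/4},\qquad\rho=f_{[\lambda]}+2\epsilon .$$
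We write $\varepsilon_n$ for any nonrandom sequence that is $O(T^{-k})$ for every $k$. Note that $f\ge c(1+|x|)^{-p}$.

**Lemma 7.1.** *The function $\rho$ is a start of type $\lambda$, and*
$$f+\epsilon\le\rho\le f+3\epsilon,\qquad|\rho'|\le C\lambda\rho,\qquad|\vartheta'|\le C\lambda^2 .$$
*Moreover $J(f)\le C$, and both $\pi^{-1}\int f\vartheta'$ and $\Gamma(f,\rho)$ equal $J(f)+o(1)$.*

**Proof.** The function $f-f_{[\lambda]}$ and its first two derivatives are bounded by $\epsilon$. By (6.2), $|\rho^{(j)}|\le C\rho\ln^{j/2}(e/\rho)$ for $j=1,2$. Hence $|\ln\rho|$, $|(\ln\rho)''|$ and $|\Lambda\ln\rho|$ are at most $C\min(\lambda^2,\ln(2+|x|))$. This proves the inequalities.

By dominated convergence, $\int f\Lambda\ln\rho\to\int f\Lambda\ln f$, and the limit is bounded. The function $\Lambda f=(\Lambda\phi)*G$ is integrable with integral zero. So by (4.4) the limit is $2\pi J(f)$.

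Finally, $|\Lambda\rho-\Lambda f|\le C\epsilon$ and
$$\int\epsilon f/\rho\le\int\min(f,\epsilon)\le\varepsilon_n. \tag{7.4}$$
Therefore $\int f\Lambda\rho/\rho\to\int\Lambda f=0$. The moment bound in (7.1) makes these limits uniform. ∎

Fix $N\ge12p+2$. Put $|u|_*=\sup_x(1+|x|)^N(|u(x)|+|u'(x)|)$ and $\Delta_1=\Delta_{[T+\delta]}$. Fourier inversion gives
$$|(\Delta-\Delta_1)^{(j)}|\le\int_{T+\delta}^\infty t^je^{-t^2/2}dt. \tag{7.5}$$
For each fixed $j$ the right-hand side is at most $\varepsilon_nn^{-1/2}$, and the same bound holds for $\|\Delta-\Delta_1\|$. By Lemma 6.1 and Bernstein's inequality, $|\Delta|+|\Delta'|\le CT^{17}n^{-1/2}$ on $\Omega$.

We approximate $\mathcal L$ by
$$\mathcal L_0(u)=\int\frac u\rho\,d\xi-\langle u,\Delta_1\rangle_\rho .$$
Part (b) of the next lemma is an approximate score equation. Convexity is used in a similar way by van de Geer (2000).

**Lemma 7.2.** *On $\Omega$:*

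*(a) $|\mathcal L_0(u)|\le T^Cn^{-1/2}|u|_*$ and $|\mathcal L(u)-\mathcal L_0(u)|\le\varepsilon_nn^{-1/2}|u|_*$;*

*(b) if $u\in B_{T-\delta}$, then $|\mathcal L_0(u)|\le\varepsilon_nn^{-1/2}|u|_*$.*

**Proof.** (a) On intervals, $|\xi|\le CTn^{-1/2}$. Integration by parts gives the first bound.

On $|x|\le n^{1/(4p)}$ we have $\hat f\ge f/2$. There, $1/\hat f-1/\rho$ and its derivative are bounded by $\varepsilon_n(1+|x|)^{3p}$. The contribution of this region to $\mathcal L(u)$ is $\int(u/\hat f)d\xi-\int u\Delta/\hat f$. Integration by parts shows that it differs from the contribution to $\mathcal L_0(u)$ by at most $\varepsilon_nn^{-1/2}|u|_*$.

The complementary region contributes $O(n^{-2}|u|_*)$ to either functional, because $1/\hat f(X_j)\le Cn$ and $1/\rho\le n$.

(b) Write $u=\phi*\mu$ as in Lemma 4.1(b). By (7.1), $|\mu(\theta)|d\theta\le\varepsilon_n\sqrt n\,|u|_*(1+|\theta|)^{-2}dG(\theta)$. Lemma 6.1 then gives
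$$|\mathcal L(u)|\le\int(1-D)|\mu|\le\varepsilon_nn^{-1/2}|u|_* .$$
Now apply (a). ∎

Let $Z_S=\int k_S(\cdot,y)\rho(y)^{-1}d\xi(y)$, the centred version of the estimator of Section 2. Put
$$Z=Z_{T-2\delta},\qquad Y=Z_{T+2\delta}-Z,\qquad W=\Delta_1-Z .$$
Lemma 2.1 gives
$$\mathcal L_0(u)=\langle u,Y-W\rangle_\rho\quad(u\in B_{T+2\delta}),\qquad\mathcal L_0(u)=-\langle u,W\rangle_\rho\quad(u\in B_{T-2\delta}). \tag{7.6}$$
Since $f\le\rho$ and the spaces $B_S$ are nested, (2.2) gives
$$n\,\mathrm EY(x)^2\le k_{T+2\delta}(x,x)-k_{T-2\delta}(x,x)=4\delta\rho(x)/\pi. \tag{7.7}$$
By Theorem 2.1 and Lemma 7.1,
$$n\,\mathrm E\|Z\|^2=T/\pi-R(f)-J(f)+o(1). \tag{7.8}$$

Choose a power $M$ of $T$ with $P(|x|>M)\le T^{-40}$. For $S\le 2T$ we have $|k_S(x,y)|\le C\sqrt{\rho(x)\rho(y)}\min(T,|x-y|^{-1})$. Together with $\rho\le f+3\epsilon$ and (7.4), this yields
$$n\,\mathrm E\int_{|x|>M}Z^2\le CT\Big(P(|x|>M)+\int\epsilon f/\rho\Big)\le CT^{-39}. \tag{7.9}$$

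**Lemma 7.3.** *We have $n\,\mathrm E\|\hat f-f-Z\|^2\le C\lambda^5/T$.*

**Proof.** Fix $|x_0|\le M$. Use the weight of Section 6 with the present $N$ and with $L=\lambda T$. Write $\|u\|_v^2=\int u^2v/\rho$. The operator $Q$ maps $B_S$ into $B_{S+\delta}$, and $|Qu|_*\le T^C\sup|u|$ for $u\in B_{2T}$.

*Step 1. $Q$ is close to multiplication by $v$.* Take an integrable $\chi$ whose Fourier transform is a Gevrey cut-off equal to $1$ on $[-2,2]$, with $|\chi'(x)|\le Ce^{-\sqrt{|x|}}$. For $u\in B_{2T}$,
$$u'(x)=T\int\chi'(z)u(x-z/T)dz. \tag{7.10}$$
By Lemma 7.1, a shift by $y$ changes $v/\rho$ by a factor of at most
$$C(1+|y|)^Ne^{C\min(\lambda|y|,\lambda^2)}\le C(1+|y|)^Ne^{\sqrt{T|y|}} .$$
Minkowski's inequality applied to (7.10) therefore gives $\|u'\|_v\le CT\|u\|_v$. Iterating this in the series for $Q$, we obtain
$$\|Qu/v-u\|_v\le(C/\lambda)\|u\|_v,\qquad u\in B_{2T}. \tag{7.11}$$

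*Step 2. A weighted bound for $W$.* Write
$$Q\Delta=QW+QZ+Q(\Delta-\Delta_1).$$
By (7.5), the last term has $|\cdot|_*$-norm at most $\varepsilon_nn^{-1/2}$. The middle term lies in $B_{T-\delta}$, and $|QZ|_*\le T^C\|Z\|$. Thus (6.1), Lemma 7.2 and (7.6) give, on $\Omega$,
$$\langle QW,W\rangle_\rho\le\langle QW,Y\rangle_\rho+\varepsilon_n(1+\sqrt n\|Z\|)/n .$$
By (7.11),
$$\|W\|_v^2\le C\|Y\|_v^2+\varepsilon_n(1+\sqrt n\|Z\|)/n .$$
Now (7.7), (7.8) and $\int v\le CL$ yield
$$n\,\mathrm E\big[\|W\|_v^2\,1_\Omega\big]\le C\delta L. \tag{7.12}$$

*Step 3. A pointwise bound.* Let $k^+=\bar k_{T+\delta,\delta}(x_0,\cdot)$ and $k^-=\bar k_{T-3\delta,\delta}(x_0,\cdot)$. Then $W(x_0)=\langle k^+,W\rangle_\rho$.

By (4.1) and (7.10), $|k^-|_*\le T^C$. So (7.6) and Lemma 7.2(b) give $|\langle k^-,W\rangle_\rho|\le\varepsilon_nn^{-1/2}$ on $\Omega$.

Subtracting the two expressions (4.1) produces a factor $e^{4i\delta z}-1$. Hence
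$$|k^+(y)-k^-(y)|\le C\delta\sqrt{\rho(x_0)\rho(y)}\,(1+\delta|y-x_0|)^{-N}.$$
Since $\delta\ge1/L$, the Cauchy–Schwarz inequality gives
$$\langle k^+-k^-,W\rangle_\rho^2\le C\rho(x_0)\,\delta\,\|W\|_v^2 .$$
As $\delta^2L=\lambda^5/T$, it follows from (7.12) that
$$n\,\mathrm E\big[W(x_0)^21_\Omega\big]\le C\rho(x_0)\lambda^5/T+\varepsilon_n .$$

*Step 4. Integration.* Integrate the last bound over $[-M,M]$, where $\rho$ has integral at most $2$. Outside this interval, use (7.9) for $Z$. For $\Delta$, use Lemma 6.1 and $\int\Delta=0$, which give, on $\Omega$,
$$n\int_{|x|>M}\Delta^2\le CT^{31}\Big(2T^{-40}+\int_{-M}^M|\Delta|\Big)\le CT^{-9}.$$
Finally, $\|\Delta\|^2+\|Z\|^2\le Cn$ always, so the complement of $\Omega$ is negligible. ∎

**Proof of Theorem 7.1.** Put $V=\Delta-Z$. By (7.8) and Lemma 7.3, expansion (7.2) follows once we show that
$$n\,\mathrm E\int ZV\to0. \tag{7.13}$$
A direct use of the Cauchy–Schwarz inequality is not enough, so we separate the frequencies.

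Let $\kappa$ be even, with a smooth Fourier transform taking values in $[0,1]$. Let this transform equal $1$ for $|t|\le T-3\lambda$ and $0$ for $|t|\ge T-2\lambda$, with $|\kappa|_*\le T^C$.

For $u\in B_{T-3\lambda}$ we have $\rho u\in B_{T-2\delta}$, and hence $\int uZ=\int u\,d\xi$. So $Z$ and $\xi$ have the same Fourier transform for $|t|\le T-3\lambda$. These frequencies contribute at least $(T-3\lambda)/\pi-R(f)$ to (7.8). It follows that $n\,\mathrm E\|Z-\kappa*Z\|^2\le C\lambda$, and
$$n\,\mathrm E\Big|\int(Z-\kappa*Z)V\Big|\le C\lambda^3/\sqrt T\to0 .$$

The remaining term is $\int(\kappa*Z)V=\int Z(\kappa*V)$. By (7.6),
$$(\kappa*V)(x)=(\kappa*W)(x)=-\mathcal L_0\big(\rho\,\kappa(x-\cdot)\big).$$
By Lemma 7.2(b), this is bounded by $\varepsilon_nn^{-1/2}$ on $\Omega$ for $|x|\le M$. The region $|x|>M$ is controlled by (7.9), the inequality $\|\kappa*V\|\le\|V\|$ and Lemma 7.3. The complement of $\Omega$ is negligible as before. This proves (7.13), and hence (7.2).

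For (7.3), let $Z^0$ be the centred sinc estimator with cut-off $T$. Its kernel reproduces $B_{T-2\delta}$. So (2.2) and Lemma 7.1 give
$$n\,\mathrm E\int Z^0Z=\int\frac{k_{T-2\delta}(y,y)}{\rho(y)}f(y)dy-R(f)+o(1)=\frac T\pi-R(f)-J(f)+o(1).$$
Combining this with (1.2) and (7.8), we get $n\,\mathrm E\|Z^0-Z\|^2=J(f)+o(1)$. The bias of the sinc estimator and the remainder $V$ are both $o(n^{-1/2})$ in mean square, which proves (7.3). ∎
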